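# Wages First: Optimal Collusion in Ridesharing with Forward-Looking Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koirala and Laine attribute low ridesharing wages to a cartel that fixes pay and leaves fares to competition. Their model is static, so it cannot show when such a cartel holds together or whether it would choose to spare passengers. We answer both questions by repeating their game with a fixed pool of drivers who look ahead, assuming perfect monitoring, regular demand and convex waiting costs. Let $n$ platforms discount by $\delta$ and drivers by $\beta$. If the drivers act as one body and $\beta\le\delta$, wages can be held at the floor if and only if $\sqrt{1-\delta}\le\sqrt\beta+1/\sqrt n$. For a duopoly with $\beta=\delta$, the threshold is about $0.067$, against the textbook $1/2$. If drivers act individually and can be deactivated, a wage cartel exists for every $\beta>0$, every $\delta$ and every $n$, provided drivers sufficiently outnumber platforms. For individual drivers we also find the most profitable cartel among equilibria in which platforms post common terms, in the limit of many drivers and a negligible smallest platform. It leaves the fare exactly at the competitive level until the wage has reached the floor, and only then raises it.

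## 1. Introduction

Ridesharing looks like a market in which workers should do well. The platforms sell nearly the same service, drivers can switch between them at little cost, and a platform that attracts the drivers also attracts the passengers. Low driver pay is therefore a puzzle.

Koirala and Laine (2024a) study it with a model in which platforms move first, drivers second and passengers last. They show that drivers prefer to gather on one platform. They then argue that the natural outcome is *single-sided collusion*: pay is held at the cost of driving while fares are left free.

Two difficulties remain. The first is stability. When the market tips, a slightly better wage captures all of it, and the textbook condition for $n$ firms to resist that temptation is $\delta\ge1-1/n$ (Tirole, 1988). Entry should then destroy the cartel, as should a single small rival with little to lose. The second is scope. Platforms that can collude on wages would seem to gain by colluding on fares too.

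Both difficulties can be resolved by the order of moves. A platform that raises pay gains nothing unless drivers accept, and drivers have a future of their own. A cartel can use that future to make them refuse. The amount a driver can be made to forgo is limited, so the cartel has a budget to spend. A wage cut converts this budget into profit one for one. A fare increase converts it at a worse rate, because it also lets a rival offer drivers more trips by undercutting the fare.

Our contributions, all for a fixed driver pool and perfect monitoring, are as follows.

1. For drivers who act as one body, as in the original model, and who are no more patient than the platforms, we find the exact condition for holding wages at the floor. When it fails in the original linear market, no equilibrium with pure platform strategies is profitable (Theorem 1).
2. For individual drivers who can be deactivated, we show that platforms can keep a fraction $\min\{1,\beta/(1-\beta)\}$ of competitive earnings without changing the fare. This holds for any number of platforms, however impatient, if there are enough drivers per platform (Theorem 2).
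3. For individual drivers we prove a matching converse among equilibria with common posted terms, in the limit of many drivers and a negligible smallest platform (Theorem 3). The best such cartel cuts wages to the floor before it raises fares at all (Theorem 4).

Section 2 reviews related work. Sections 3 and 4 define the game, Section 5 analyzes it, and Section 6 concludes with implications for policy.

## 2. Literature Review

### 2.1 Ridesharing Duopoly

Bryan and Gans (2019) and Bai and Tang (2022) find that undifferentiated platforms with multi-homing users cannot both profit in static competition. Koirala and Laine (2024a) propose collusion as the explanation for coexistence, without deriving dynamic incentive constraints. Koirala and Laine (2024b) observe wage collusion in simulations with learning platforms and slowly adjusting drivers.

### 2.2 Collusion in Platform Economy

Ruhmer (2010) and Lefouili and Pinho (2020) study repeated platform competition, including agreements that cover only one side. The closest result on scope is by Peitz and Samkharadze (2022). They show that undifferentiated platforms that cannot sustain the joint optimum may still sustain rent extraction from one side. Bisceglia (2025) studies collusion in labor and product markets together. In this line of work, firms are disciplined by the profit they would lose after deviating. We add enforcement by the drivers, which survives when a firm has almost nothing to lose.

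### 2.3 Enforcement by Trading Partners

The idea that a deviation can be defeated by refusal is not new.

- In durable-goods oligopoly, buyers who see a price cut wait for the price war (Gul, 1987; Ausubel and Deneckere, 1987; Dutta, Matros and Weibull, 2007). A driver's shift cannot be postponed in that way.
- Hatfield, Kominers, Lowery and Barry (2020) sustain collusion among arbitrarily many firms at $\delta\ge1/2$ by rewarding firms that refuse to form a syndicate with a price cutter. Hatfield, Kominers and Lowery (2025) treat brokers similarly. Our platforms do not trade with each other.
- Mailath, Nocke and White (2017) show why punishments in sequential stage games must depend on how later movers respond.
- Ali and Liu (2026) deter joint deviations by punishing one scapegoat, and obtain wage suppression among patient players.

Our deactivation scheme also borrows from the dismissal threats of Shapiro and Stiglitz (1984) and Greif (1993), and from the restarting punishments of Abreu (1988). To our knowledge, the threshold in Theorem 1, the characterization in Theorems 2 and 3, and the ordering in Theorem 4 are new.

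## 3. Repeated Mathematical Program Networks

A mathematical program network (MPN) is a directed graph of optimization problems in which parents decide before their children (Laine, 2024). We use the graph to specify the order of moves within a period.

**Definition 1 (Repeated MPN).** The network is played in periods $t=0,1,\dots$. Each node observes all earlier periods and the current decisions of its ancestors. It maximizes the expected discounted sum of its payoffs.

**Definition 2 (Equilibrium).** An equilibrium is a subgame perfect equilibrium of this game.

Deviations are therefore global, whereas the static MPN solution concept is local. Payoffs will be bounded, so it suffices to check deviations at one decision at a time.

## 4. Model

There are $n\ge2$ platforms and a pool of drivers of mass one. Fares and wages are measured net of the gas cost $g$, so the *wage floor* is zero. Each period has three steps.

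1. Each platform $i$ posts a fare $r_i\in[0,B]$ and a per-trip wage $w_i\in[0,B/(1-\delta)]$. Here $B$ is the highest cost any passenger will bear. The wage cap only keeps payoffs bounded.
2. A mass $a_i$ of drivers joins platform $i$, with $\sum_i a_i\le1$. The others stay idle and earn zero.
3. Passengers choose a platform or an outside option.

### 4.1 Passenger's Problem

Passengers live for one period. If platform $i$ carries $u_i$ trips per unit of drivers, riding with it costs $r_i+\ell(u_i)$. Passengers use only the cheapest platforms, and demand $D(\theta)$ trips when the lowest cost is $\theta$.

**Assumption 1.** The functions $D$ on $[0,B]$ and $\ell$ on $[0,\infty)$ are twice continuously differentiable, with
$$D'<0,\quad D(B)=0,\quad DD''\le2(D')^2,\qquad \ell(0)=0,\quad \ell'>0,\quad \ell''\ge0.$$

The condition on $D''$ is the usual regularity condition, and every log-concave demand satisfies it. Let $\varphi=\ell^{-1}$, extended by zero to negative arguments. This function is Lipschitz. The passengers' choice is given by
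$$u_i=\varphi(\theta-r_i),\qquad p_i=a_iu_i,\qquad \sum_i p_i=D(\theta).\tag{1}$$
By monotonicity, (1) has a unique solution $\theta\in[0,B]$, and it is continuous in the fares and the allocation.

### 4.2 Driver's Problem

Drivers discount by $\beta\in[0,1)$. We consider two versions.

- **Collective drivers.** One node chooses the whole allocation and receives $\sum_iw_ip_i$.
- **Individual drivers.** There are $m$ drivers, each of mass $1/m$, who choose simultaneously. A driver on platform $i$ receives $w_iu_i$. In step 1, each platform also posts the list of drivers it admits, and it pays them all the same wage.

### 4.3 Platform's Problem

Platform $i$ receives $(r_i-w_i)p_i$ and discounts by $\delta\in(0,1)$. A platform can always post $w_i=r_i$, and drivers can always stay idle. All equilibrium payoffs from the start of a period are therefore nonnegative.

### 4.4 MPN Formulation

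Edges run from every platform to every driver node, and from the driver nodes to the passengers. The *linear market* has
$$D(\theta)=\frac{B-\theta}{2\lambda},\qquad \ell(u)=\frac{2\lambda u}{A}.$$
With $B=2\lambda+r^p-g$, this is the passenger problem of Koirala and Laine (2024a). Here $\lambda$ is their wait cost multiplier, $r^p$ the transit fare and $A$ the size of the pool. Like them, we treat the nonnegativity of transit ridership as inactive.

We fix the pool in place of their matching constraint. They also hold it fixed in their tipping theorem and in their follow-up paper.

## 5. Equilibrium Analysis

Our converse for individual drivers concerns the following class of equilibria.

**Definition 3 (Common Terms).** An equilibrium has *common terms* if, after every history, the platforms use pure actions and post the same fare and wage.

Terms may vary over time, admission lists and market shares may differ, and drivers may randomize. The definition excludes decoy offers, posted on different terms only to be taken up after a deviation.

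**Definition 4 (Contestability).** An equilibrium is *$\varepsilon$-contestable* if, at the start of every period and after every history, some platform's continuation profit is at most $\varepsilon$.

This describes, for example, two large platforms facing one marginal rival. It also holds automatically when platforms are numerous. If $M$ is the largest possible revenue per period, every equilibrium is $\varepsilon$-contestable with $\varepsilon=M/(n(1-\delta))$.

### 5.1 Passenger's Rational Choice

Suppose all drivers work at one fare. Passenger cost is $\theta$ when that fare is
$$r(\theta)=\theta-\ell(D(\theta)).$$
This is an increasing bijection from an interval $[\theta_0,B]$ onto $[0,B]$, with $\theta_0>0$. We index fares by $\theta$ and define
$$\rho(\theta)=r(\theta)D(\theta),\qquad y(\theta)=\max_{r}\,r\,\varphi(\theta-r),\qquad G(\theta)=y(\theta)-\rho(\theta).$$
Thus $\rho$ is revenue per driver at the common fare. The quantity $y$ is the most that a very small platform could earn per driver by choosing its own fare.

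**Lemma 1.** *There are $\theta_0<\theta^*<\theta^M<B$ with the following properties.*

*(a) The function $y$ is convex and strictly increasing. Also $G\ge0$, with equality only at $\theta^*$.*

*(b) The function $\rho$ strictly increases up to $\theta^M$ and strictly decreases afterwards. It is concave on $[\theta^*,\theta^M]$. The function $G$ strictly increases on $[\theta^*,B]$.*

*(c) For all fares and allocations, $\sum_ir_ip_i\le M:=\rho(\theta^M)$.*

*Proof.* Put $c(u)=u\ell(u)$, so that $c''>0$ and $c'(0)=0$. Substituting $u=\varphi(\theta-r)$ gives
$$y(\theta)=\max_{u\ge0}\,[\theta u-c(u)].$$
Hence $y$ is convex and strictly increasing. The bracket equals $\rho(\theta)$ at $u=D(\theta)$. So $G\ge0$, with equality exactly when $\theta=c'(D(\theta))$. The function $\theta-c'(D(\theta))$ is strictly increasing, negative at $\theta_0$ and positive at $B$. This proves (a).

Next,
$$\rho'=D'\cdot\big[\theta+D/D'-c'(D)\big].$$
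By Assumption 1, $\theta+D/D'$ is nondecreasing, so the bracket is strictly increasing. It is negative at $\theta^*$ and positive at $B$. Let $\theta^M$ be its root. On $[\theta^*,\theta^M]$ we have $0\le\theta-c'(D)\le D/|D'|$, so $(\theta-c'(D))D''\le2|D'|$. Therefore
$$\rho''=2D'+(\theta-c'(D))D''-c''(D)(D')^2<0.$$
On this interval $G$ is convex and vanishes only at the left end, so it strictly increases. Beyond $\theta^M$, $y$ rises and $\rho$ falls. This proves (b).

For (c), apply Jensen's inequality, counting idle drivers at $u=0$:
$$\sum_ir_ip_i=\sum_ia_i[\theta u_i-c(u_i)]\le\theta D(\theta)-c(D(\theta))\le M.\qquad\square$$

Write $r^*=r(\theta^*)$ and $y^*=y(\theta^*)=\rho(\theta^*)$. At $\theta^*$ passengers bear the marginal social cost of a trip, and a very small platform cannot improve on the prevailing fare. We call $r^*$ the *competitive fare* and $y^*$ *competitive earnings*. The *monopoly fare* is $r^M=r(\theta^M)$, and we write $y^M=y(\theta^M)$ and $D^M=D(\theta^M)$.

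**Lemma 2.** *Fix $\theta\in[\theta_0,B]$, and let $\theta'$ solve (1).*

*(a) If every fare is at least $r(\theta)$, then $\theta'\ge\theta$.*

*(b) Suppose all platforms other than $i$ charge $r(\theta)$, a mass $s$ joins $i$, and a mass $z$ is idle. Then those other platforms carry at most $D(\theta)$ trips, and*
$$\theta-Ls\le\theta'\le\theta+L(s+z),$$
*where $L$ depends only on $D$ and $\ell$.*

*Proof.* Recall that $\varphi(\theta-r(\theta))=D(\theta)$. In (a), $\theta'<\theta$ would give $\sum_ip_i\le D(\theta)<D(\theta')$, contradicting (1).

In (b), if $\theta'\le\theta$, the others carry at most $\varphi(\theta'-r(\theta))\le D(\theta)$ trips. Hence $D(\theta')\le D(\theta)+s\varphi(B)$. If $\theta'\ge\theta$, they carry at most $D(\theta')\le D(\theta)$ trips, and $D(\theta')\ge(1-s-z)D(\theta)$. Both bounds on $\theta'$ follow because $\min|D'|>0$. $\square$

### 5.2 Driver's Rational Choice

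This subsection and the next concern collective drivers. Let $P(r)$ be the number of trips when the whole pool works at fare $r$. We first give the $n$-platform form of the tipping theorem of Koirala and Laine.

**Lemma 3.** *In the linear market, $\sum_{i:\,p_i>0}p_i/P(r_i)\le1$ for all fares and allocations.*

*Proof.* We may assume $p=\sum_ip_i>0$. Put $\alpha=A/(1+A)$. Solving (1) gives $P(r_i)=\alpha p+(1-\alpha)u_i$ whenever $u_i>0$. The function $f(u)=u/(\alpha p+(1-\alpha)u)$ is concave with $f(0)=0$. Thus $\sum_ia_if(u_i)\le f(p)=1$. $\square$

The next lemma gives what a platform can secure when the drivers' future can be used against it.

**Lemma 4.** *Fix an equilibrium, a platform $i$, and numbers $v,H\ge0$ with $H<M-v$. Suppose that:*

- *any two continuation payoffs $U,U'$ of the drivers from period 1 satisfy $\beta(U-U')\le H$;*
- *almost surely, the rivals' first-period offers pay the drivers at most $v(1-z)$ under every allocation in which $i$ charges $r^M$ and carries $zD^M$ trips.*

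*Then the equilibrium payoff of $i$ is at least $(\sqrt{M-v}-\sqrt H)^2$.*

*Proof.* Let $i$ post the fare $r^M$ and the wage $(v+x)/D^M$, where $H<x<M-v$. If all drivers join $i$, they earn $v+x$ today. Any allocation pays them at most $(v+x)z+v(1-z)=v+xz$. Their equilibrium response therefore satisfies $x\,\mathbb E[1-z]\le H$.

Platform $i$ then earns at least $(M-v-x)(1-H/x)$ today and a nonnegative amount afterwards. The supremum over $x$ is the stated bound. $\square$

### 5.3 Platform's Rational Choice with Collective Drivers

**Theorem 1.** *Let drivers be collective and let $\beta\le\delta$. Consider the condition*
$$\sqrt{1-\delta}\ \le\ \sqrt\beta+\frac1{\sqrt n}.\tag{2}$$

*(a) If (2) holds, there is an equilibrium in which the wage is zero, the fare is $r^M$ and industry profit is $M$ in every period.*

*(b) If (2) fails, the drivers' payoff is positive in every equilibrium, including mixed ones.*

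*(c) If (2) fails and the market is linear, every equilibrium with pure platform strategies gives the platforms zero and the drivers $M/(1-\beta)$.*

*Proof.* **(a)** We use two states.

- In the *cartel state*, where play starts, all platforms post $(r^M,0)$.
- In the *bonus state*, all platforms post $(r^M,\,r^M/(1-\delta))$.

If all platforms comply, the drivers divide equally, and the next state is the cartel state whatever the drivers do. The cartel state is worth $M/(n(1-\delta))$ to each platform and $0$ to the drivers. The bonus state is worth $0$ to each platform and $M/(1-\delta)$ to the drivers. Put $H=\beta M/(1-\delta)$.

Suppose exactly one platform deviates in the cartel state, to $(r',w')$. Let $\bar p$ be the most trips it can receive under any allocation, and let $x=w'\bar p$. If $x\le H$, the drivers are told to avoid it. If $x>H$, they are told to choose an allocation that gives it $\bar p(1-H/x)$ trips, which exists by continuity. Obedience leads to the bonus state, and disobedience to the cartel state.

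After any other deviation by platforms, the drivers maximize current earnings, and the bonus state follows whatever they do.

*Drivers.* After a single deviation in the cartel state, obedience is worth $\max\{x,H\}$ and disobedience at most $x$. Everywhere else their choice does not affect the future and maximizes current earnings.

*Platforms in the bonus state.* After a deviation, the drivers can still earn $M/(1-\delta)$ from the rivals. If the rivals carry $p$ trips and the deviator $p'$, then driver earnings plus the deviator's profit equal
$$\frac{r^Mp}{1-\delta}+r'p'\le\frac M{1-\delta}$$
by Lemma 1(c). So the deviator earns at most zero today, and its continuation is worth zero.

*Platforms in the cartel state.* A deviator's continuation is again worth zero. It earns nothing today if $x\le H$. Otherwise, since $r'\bar p\le M$, it earns at most $(M-x)(1-H/x)$. This is positive only when $H<x<M$, and then it is at most $(\sqrt M-\sqrt H)^2$. Condition (2) is equivalent to
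$$\sqrt M-\sqrt H\le\sqrt{\frac M{n(1-\delta)}},$$
so the deviation does not pay.

**(b)** Wages and equilibrium profits are nonnegative, and $\beta\le\delta$. The drivers' payoff in any equilibrium therefore lies in $[0,M/(1-\delta)]$.

Suppose it is zero. Then almost surely every first-period offer has $w_i=0$ or $r_i=B$, and such offers pay nothing under any allocation. Since (2) fails, $H=\beta M/(1-\delta)$ is less than $M$. Lemma 4 with $v=0$ gives every platform at least
$$(\sqrt M-\sqrt H)^2>\frac M{n(1-\delta)}.$$
The sum of these payoffs exceeds total discounted revenue, a contradiction.

**(c)** Consider the class of equilibria with pure platform strategies. It is closed under taking continuations. It is nonempty, since posting $(r^M,r^M)$ forever is an equilibrium by the argument used for the bonus state.

Write $U$ for the drivers' payoff and $\Pi$ for the platforms' total payoff. Over this class, let
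$$d=\inf U,\qquad S=\sup\,(U-d+\Pi),\qquad \Delta=M-(1-\beta)d.$$
Let $U_1$ and $\Pi_1$ be the continuation payoffs from period 1. Splitting off the first period gives
$$U-d+\Pi\le\Delta+\beta\,\mathbb E[U_1-d]+\delta\,\mathbb E[\Pi_1]\le\Delta+\delta S.$$
Hence $0\le S\le\Delta/(1-\delta)$. In particular, both $U-d$ and $\Pi$ lie in $[0,\Delta/(1-\delta)]$.

Suppose $\Delta>0$. Take an equilibrium with $U\le d+\xi$, for small $\xi>0$, and let $v=\max_jw_jP(r_j)$ in its first period. The drivers can secure $v+\beta d$, so $M-v\ge\Delta-\xi$.

By Lemma 3, the second hypothesis of Lemma 4 holds for every platform. The first holds with $H=\beta\Delta/(1-\delta)$, which is less than $\Delta-\xi$ for small $\xi$. Summing over platforms and letting $\xi\to0$ gives
$$n\Delta\left(1-\sqrt{\frac\beta{1-\delta}}\right)^2\le\frac\Delta{1-\delta}.$$
This implies (2), a contradiction. So $\Delta=0$, and hence $\Pi=0$ and $U=M/(1-\beta)$. $\square$

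For $\beta=0$, condition (2) is the textbook $\delta\ge1-1/n$. For $\beta=\delta$ it becomes
$$\delta\ge\frac12-\frac{\sqrt{2n-1}}{2n},$$
which is $(2-\sqrt3)/4\approx0.067$ for a duopoly. If $\beta+\delta\ge1$, it holds for every $n$.

Competition for collective drivers already produces the monopoly fare, so this cartel changes only the wage. With individual drivers, the choice between the two sides becomes a real one.

### 5.4 Platform's Rational Choice with Individual Drivers

From now on drivers are individual and $\beta>0$. We describe common terms $(r,w)$ by the pair $(\theta,W)$, where $r=r(\theta)$ and $W=wD(\theta)$. If all drivers work, each earns $W$ and the industry earns $\rho(\theta)-W$.

A small deviator can profitably offer a driver a raise of almost $y(\theta)-W$. The driver will refuse only if she has at least that much at stake in the future. Her future earnings must in turn be protected against deviators. The following fixed point captures this.

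**Definition 5 (Reward Paths).** For $k\ge0$, a *$k$-path* is a sequence $(\theta_t,W_t)_{t\ge0}$ such that, for all $t$,
$$\theta_t\in[\theta^*,\theta^M],\qquad W_t\ge\max\{0,\,y(\theta_t)-k\},\qquad \Pi_t:=\sum_{\tau\ge t}\delta^{\tau-t}\big(\rho(\theta_\tau)-W_\tau\big)\ge0.$$
Let $V(k)$ be the supremum of $\sum_t\beta^tW_t$ over all $k$-paths.

**Lemma 5.** *The function $V$ is concave, with $V(0)>0$. There is a unique $K>0$ with $K=\beta V(K)$. For $k>0$, we have $\beta V(k)>k$ exactly when $k<K$. Moreover,*
$$\frac{\beta\,y^*}{1-\beta}<K\le\frac{\beta M}{(1-\beta)(1-\delta)}.\tag{3}$$

*Proof.* By Lemma 1, a convex combination of a $k$-path and a $k'$-path is a path for the same combination of $k$ and $k'$. So $V$ is concave.

The constant path $(\theta^*,y^*)$ gives $V(0)\ge y^*/(1-\beta)$. For $k>0$, the constant path $(\theta,\rho(\theta))$ with $\theta$ slightly above $\theta^*$ gives $V(k)>y^*/(1-\beta)$. The constraint $\Pi_t\ge0$ forces $W_t\le M/(1-\delta)$, so $V\le M/((1-\beta)(1-\delta))$.

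It follows that $V(k)/k$ is continuous on $(0,\infty)$ and strictly decreases from $\infty$ to $0$. All the claims follow. $\square$

We call $K$ the *driver's stake*. It does not depend on $n$ or $m$.

**Theorem 2.** *Suppose that*
$$0\le W<\rho(\theta)\qquad\text{and}\qquad y(\theta)-W<K.$$
*There is an $m_0$, independent of $n$ and $m$, with the following property. For any assignment of drivers to home platforms that gives each platform at least $m_0$ drivers, there is an equilibrium with common terms whose path posts $(\theta,W)$ forever, with every driver at her home platform. It is $\varepsilon$-contestable with $\varepsilon=h\,y(B)/(m(1-\delta))$, where $h$ is the number of drivers at the smallest platform.*

*In particular, the competitive fare can be combined with earnings $y^*\max\{0,\,1-\beta/(1-\beta)\}$.*

*Proof.* **The reward path.** Choose $k\in(0,K)$ with $k\ge y(\theta)-W$. By Lemma 5, some $k$-path satisfies
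$$\beta\sum_t\beta^tW_t>k.\tag{4}$$
The constant $k$-path $(\theta^*,\max\{0,y^*-k\})$ has positive profit. Mixing in a small amount of it preserves (4) and gives $\Pi_t\ge\zeta$ for all $t$, for some $\zeta>0$.

Decrease $\zeta$ if necessary so that $\zeta\le\rho(\theta)-W$. Then raise $W_0$ until $\Pi_0=\zeta$. The result is still a $k$-path satisfying (4). Its wages $W_t/D(\theta_t)$ are at most $r^M/(1-\delta)$, so they are feasible.

Add a label $\mathsf c$ for the target outcome. Put $(\theta_{\mathsf c},W_{\mathsf c})=(\theta,W)$ and $\Pi_{\mathsf c}=(\rho(\theta)-W)/(1-\delta)$, and use the convention $\mathsf c+1=\mathsf c$. For every $t\in\{\mathsf c,0,1,\dots\}$,
$$y(\theta_t)-W_t\le k\qquad\text{and}\qquad \Pi_t\ge\Pi_0=\zeta.\tag{5}$$

**Strategies.** A state is a pair $(t,J)$, where $J$ contains at most one deactivated driver. Play starts at $(\mathsf c,\emptyset)$. In state $(t,J)$, every platform posts $(\theta_t,W_t)$ and admits exactly the drivers outside $J$. There are three cases.

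1. *No platform deviates.* Admitted drivers work at home. The next state is $(t+1,J)$ whatever they do.
2. *Exactly one platform deviates, and its wage is below its fare.* Drivers outside $J$ work for a complying platform. The driver in $J$, if any, joins the deviator if admitted. If nobody outside $J$ joins the deviator, the next state is $(0,J)$. Otherwise it is $(0,\{j\})$, where $j$ is the lowest-numbered driver outside $J$ who did.
3. *Any other deviation occurs.* Drivers play a possibly mixed Nash equilibrium of their finite one-period game. The next state is $(0,J)$ whatever they do.

The constants in $O(1/m)$ below are uniform in $n$, the state and the deviation.

**Drivers' incentives.** In cases 1 and 3, and for the driver in $J$ in case 2, the choice does not affect the state and is a current best response.

Consider a driver outside $J$ in case 2. Idling or choosing another complying platform cannot help her. Whether she obeys or joins the deviator, at most two drivers are idle or with the deviator. By Lemma 2, passenger cost is $\theta_t+O(1/m)$ in both events.

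If she joins the deviator, she earns at most $y(\theta_t)+O(1/m)$ today and nothing afterwards. If she obeys, she earns at least $W_t-O(1/m)$ today. She then earns at least $W_\tau$ at each step $\tau$ of the reward path, by Lemma 2(a). By (4) and (5), obedience is strictly better once $m$ is large.

**Platforms' incentives.** Consider a platform with $h_i$ home drivers. Its payoff in state $(t,\emptyset)$ is $(h_i/m)\Pi_t$. One deactivation changes its driver mass and its trips per driver by $O(1/m)$. So its payoff in any state $(t,J)$ is $(h_i/m)\Pi_t+O(1/m)$.

A deviation in case 2 attracts at most one driver and earns at most $y(B)/m$. A unilateral deviation in case 3 earns at most zero. Both lead to the state $(0,J)$. By (5), the gain from deviating is at most
$$O(1/m)-(1-\delta)\,\zeta\,h_i/m.$$
This is negative when $h_i\ge m_0$ and $m_0$ is large. Since $m\ge m_0$, a large $m_0$ also secures the drivers' incentives.

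Contestability holds because no driver generates more than $y(B)$ per period. The last assertion follows from (3). $\square$

We now show that no other scheme in this class does better, however it varies terms over time or treats individual drivers.

**Theorem 3.** *There is a constant $C$, depending only on $D,\ell,\beta,\delta$, with the following property. For every $\varepsilon>0$ and every $\varepsilon$-contestable equilibrium with common terms, the terms posted after any history satisfy*
$$y(\theta)-W\le K+C\big(\sqrt\varepsilon+1/m\big).$$

*Proof.* We may assume $\varepsilon\le1$, since $y\le y(B)$. Fix $n,m,\varepsilon$, and let $\bar U$ be the supremum of the average driver payoff over all such equilibria. This class is closed under taking continuations.

**Step 1: the raise that drivers will refuse.** Consider a history with terms $(\theta,W)$, and a platform whose continuation profit there is at most $\varepsilon$. Let $\hat r$ maximize $r\varphi(\theta-r)$. Let this platform admit everyone and post the fare $\hat r$ and the wage $(1-\sqrt\varepsilon)\hat r$. Let $s$ be the random mass that joins it.

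We first bound its revenue per driver from below. Write $\hat r=r(\hat\theta)$. By Lemma 2(a), passenger cost is at least $\min\{\theta,\hat\theta\}$. So revenue per driver is at least $\min\{y(\theta),\rho(\hat\theta)\}$. The maximizer $\hat r$ is continuous in $\theta\in[\theta_0,B]$ and lies in $(0,B)$. This minimum is therefore at least some constant $\kappa>0$.

The deviation cannot be profitable, so $\kappa\sqrt\varepsilon\,\mathbb E[s]\le\varepsilon$. That is,
$$\mathbb E[s]\le\sqrt\varepsilon/\kappa.$$

Any one driver could join the deviator for sure. By Lemma 2(b), her payoff is then at least
$$(1-\sqrt\varepsilon)\,\hat r\;\mathbb E\big[\varphi\big(\theta-L(s+1/m)-\hat r\big)\big]\ \ge\ y(\theta)-O(\sqrt\varepsilon+1/m).$$
So this is a lower bound on every driver's equilibrium payoff after the deviation.

On the other hand, the rivals carry at most $D(\theta)$ trips and therefore pay at most $W$. The deviator pays at most $s\,y(B)$. The average driver payoff is thus at most $W+y(B)\,\mathbb E[s]+\beta\bar U$. Comparing the two bounds, after every history
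$$y(\theta)-W\le k:=\beta\bar U+\eta,\qquad \eta=C_1(\sqrt\varepsilon+1/m),\tag{6}$$
where $C_1$ depends only on $D$ and $\ell$.

**Step 2: what drivers can be promised.** We show that $\bar U\le V(k)$. Fix an equilibrium and a period $t$. For each realized history, the number of trips is $\mu D(\theta)$ for some $\mu\in[0,1]$, by Lemma 2(a). The wage bill is $\mu W$, and profit is $\mu(\rho(\theta)-W)$.

Move $\theta$ to the nearest point of $[\theta^*,\theta^M]$ and add the gain in $\rho$ to $W$. By Lemma 1, this weakly raises $W$, weakly lowers $G$ and preserves $\rho-W$. Since $y-W=G+(\rho-W)$, it also preserves (6).

Average the resulting pair with $(\theta^*,y^*)$, using weights $\mu$ and $1-\mu$. Then take expectations, and call the result $(\theta_t,W_t)$. It has three properties:

- $W_t$ is at least the expected wage bill.
- $W_t\ge y(\theta_t)-k$, by convexity of $y$.
- $\rho(\theta_t)-W_t$ is at least the expected profit, by concavity of $\rho$.

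Expected discounted profit from every date is nonnegative, so $(\theta_t,W_t)_{t\ge0}$ is a $k$-path. Hence $\bar U\le V(k)$.

**Step 3: the fixed point.** We now have $k-\eta\le\beta V(k)$. If $k>K$, concavity and $\beta V(K)=K$ give
$$\beta V(k)\le\beta V(0)+\frac kK\big(K-\beta V(0)\big).$$
In all cases, therefore, $k\le K+\eta K/(\beta V(0))$. Together with (6), this proves the theorem. $\square$

### 5.5 Optimal Collusion

Theorems 2 and 3 reduce the cartel's problem, in the limit, to the wage floor and the constraint $y(\theta)-W\le K$. That constraint can be written as
$$\text{industry profit}+G(\theta)\le K.$$
This is the budget described in the introduction. Any departure from the competitive fare uses up $G(\theta)>0$ of it.

**Theorem 4 (Wages First).** *Define $(\theta^\circ,W^\circ)$ and the profit $\pi^\circ$ by the following table.*

| Driver's stake | Fare | Earnings $W^\circ$ | Profit $\pi^\circ$ |
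|---|---|---|---|
| $K\le y^*$ | competitive: $\theta^\circ=\theta^*$ | $y^*-K$ | $K$ |
| $y^*<K<y^M$ | intermediate: $y(\theta^\circ)=K$ | $0$ | $\rho(\theta^\circ)$ |
| $K\ge y^M$ | monopoly: $\theta^\circ=\theta^M$ | $0$ | $M$ |

*Consider sequences of $\varepsilon$-contestable equilibria with common terms, with $m\to\infty$ and $\varepsilon\to0$. Let average profit mean $(1-\delta)$ times expected discounted industry profit.*

*(a) The upper limit of average profit is at most $\pi^\circ$.*

*(b) For any sequence of games with $m/n\to\infty$, some such sequence of equilibria has average profit tending to $\pi^\circ$.*

*(c) Whenever average profit tends to $\pi^\circ$, the terms posted in each period converge in probability to $(\theta^\circ,W^\circ)$.*

*If $n\to\infty$, the contestability requirement holds automatically.*

*Proof.* Subject to $W\ge\max\{0,y(\theta)-k\}$, the maximum of $\rho(\theta)-W$ is
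$$\Phi(k)=\max_\theta\ \min\{\rho(\theta),\,k-G(\theta)\}.$$
This function is continuous, and it is positive for $k>0$. We use Lemma 1 to find the maximizer at $k=K$.

- If $K\le y^*$, the minimum equals $K$ at $\theta^*$. It is smaller elsewhere, because $G>0$ there.
- If $y^*<K<y^M$, the two terms agree at $\theta^\circ\in(\theta^*,\theta^M)$. The first is smaller to the left, and the second is smaller to the right.
- If $K\ge y^M$, the minimum equals $M$ at $\theta^M$, which is the unique maximizer of $\rho$.

So $\Phi(K)=\pi^\circ$, with unique maximizer $(\theta^\circ,W^\circ)$.

By Theorem 3, realized profit in every period is at most $\Phi(K+o(1))$, uniformly over histories. This proves (a).

For (b), apply Theorem 2 to the maximizer for some $k\in(0,K)$, giving one platform exactly $m_0(k)$ drivers. Let $k\uparrow K$ slowly enough that $n\,m_0(k)/m\to0$.

For (c), every period has positive weight and satisfies the same upper bound on profit. So each period's profit converges in probability to $\pi^\circ$. Positive profit is at most $\rho(\theta)-W$. Theorem 3, compactness and uniqueness of the maximizer now give convergence of the terms. $\square$

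**Equal discount factors.** When $\beta=\delta$, the thresholds are explicit. Let
$$\hat\rho(k)=\max\{\rho(\theta):\ \theta\in[\theta^*,\theta^M],\ G(\theta)\le k\}.$$
Averaging a $k$-path with weights $(1-\delta)\delta^t$ gives a pair with $y(\theta)-k\le W\le\rho(\theta)$. Hence $V(k)\le\hat\rho(k)/(1-\delta)$, and a constant path attains this bound. By Lemma 5, the first row of the table applies when $\delta\le\delta_1$ and the last when $\delta\ge\delta_2$, where
$$\delta_1=\frac{y^*}{y^*+\hat\rho(y^*)}\ <\ \frac12\ <\ \delta_2=\frac{y^M}{y^M+M}.$$

In the linear market with $A=1$, these are $8/17$ and $9/17$. For general $A$,
$$\delta_2=\frac{(2+A)^2}{(2+A)^2+4(1+A)},$$
which tends to one as the pool grows. When drivers are abundant, the monopoly fare requires nearly perfect patience, while the wage floor is always reached before $\delta=1/2$.

## 6. Conclusion

Forward-looking drivers can make a wage cartel stable with any number of platforms. With individual drivers, the combination proposed by Koirala and Laine, minimum pay and competitive fares, is an equilibrium outcome whenever $\beta\ge1/2$ and there are enough drivers per platform.

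Theorem 4 also gives a reason for collusion to be single-sided. Wage cuts make the best use of a limited capacity to enforce an agreement. The order differs from their account, in which platforms stop coordinating on fares once wages reach the floor. In our analysis, that is the point at which raising fares begins to pay.

These results rely on a fixed pool of identical drivers and on observable conduct. The optimality results also rely on common terms and contestability, and we make no claim about optimal cartels outside that class. The theorems describe what equilibrium permits and are not evidence about any actual firm.

### 6.1 Managerial Implication

More platforms need not protect drivers, since the stake $K$ does not depend on $n$. Competitive fares are also no evidence against a cartel, since the best cartel in the first row of Theorem 4 charges exactly those fares.

A minimum wage can help drivers, but the cartel can pass its cost to passengers. Take $\beta=\delta<\delta_1$. The reward path in Theorem 2 can then be chosen constant, with a wage above $r^*$, so a minimum wage below $r^*$ does not disturb it.

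Now set the minimum a small amount $x$ above the cartel's wage $w^\circ=W^\circ/D(\theta^*)$. The cartel can approach the solution of
$$y(\theta)-(w^\circ+x)D(\theta)=K,$$
at which $\theta-\theta^*$ is of order $x$. Driver earnings and the fare both rise by order $x$. Profit is $K-G(\theta)=K-O(x^2)$, because $G$ is twice differentiable with its minimum at $\theta^*$. To first order, the platforms pay nothing.

Both of our constructions make drivers' future income depend on how they respond to a rival's offer. This points to deactivation rules and loyalty bonuses as further subjects for regulators. Theorem 1 shows that restricting deactivation alone may not suffice, since the cartel constructed there never excludes anyone.

## References

Abreu, D. (1988). On the theory of infinitely repeated games with discounting. *Econometrica* 56.

Ali, S. N., and Liu, C. (2026). Coalitions in repeated games. arXiv:1906.00280, version of April 2026.

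Ausubel, L. M., and Deneckere, R. J. (1987). One is almost enough for monopoly. *RAND Journal of Economics* 18.

Bai, J., and Tang, C. S. (2022). Can two competing on-demand service platforms be profitable? *International Journal of Production Economics* 250.

Bisceglia, M. (2025). *Essays in Applied Microeconomic Theory*. PhD thesis, Toulouse School of Economics.

Bryan, K. A., and Gans, J. S. (2019). A theory of multihoming in rideshare competition. *Journal of Economics & Management Strategy* 28.

Dutta, P., Matros, A., and Weibull, J. W. (2007). Long-run price competition. *RAND Journal of Economics* 38.

Greif, A. (1993). Contract enforceability and economic institutions in early trade: The Maghribi traders' coalition. *American Economic Review* 83.

Gul, F. (1987). Noncooperative collusion in durable goods oligopoly. *RAND Journal of Economics* 18.

Hatfield, J. W., Kominers, S. D., and Lowery, R. (2025). Collusion in brokered markets. *Journal of Finance* 80.

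Hatfield, J. W., Kominers, S. D., Lowery, R., and Barry, J. M. (2020). Collusion in markets with syndication. *Journal of Political Economy* 128.

Koirala, P., and Laine, F. (2024a). Decreasing wages in gig economy: A game theoretic explanation using mathematical program networks. arXiv:2404.10929.

Koirala, P., and Laine, F. (2024b). Algorithmic collusion in a two-sided market: A rideshare example. arXiv:2405.02835.

Laine, F. (2024). Mathematical program networks. arXiv:2404.03767.

Lefouili, Y., and Pinho, J. (2020). Collusion between two-sided platforms. *International Journal of Industrial Organization* 72.

Mailath, G. J., Nocke, V., and White, L. (2017). When and how the punishment must fit the crime. *International Economic Review* 58.

Peitz, M., and Samkharadze, L. (2022). Collusion between non-differentiated two-sided platforms. *Economics Letters* 215.

Ruhmer, I. (2010). Platform collusion in two-sided markets. Working paper.

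Shapiro, C., and Stiglitz, J. E. (1984). Equilibrium unemployment as a worker discipline device. *American Economic Review* 74.

Tirole, J. (1988). *The Theory of Industrial Organization*. MIT Press.
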